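# Minimax Estimation of Nodal Heterogeneity in Count-Valued Random Networks with High-Dimensional Nodal Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the NetworkNet model of Xing and Yu (2026), Poisson edge counts among $n$ nodes are driven by expansiveness and popularity functions of $p$ nodal attributes. For compositional Hölder functions with effective smoothness $\tilde\gamma$ and dimension $\tilde s$, their main theorem bounds the error at the nodes by $n^{-\tilde\gamma/(2\tilde\gamma+\tilde s)}\log^2n$. We show that, at unit scaling, the minimax rate is
$$\min\Big\{n^{-1/2},\ n^{-2\tilde\gamma/(2\tilde\gamma+\tilde s)}+\sqrt{\log p}\,/\,n\Big\}.$$
The NetworkNet architecture with a capped complexity penalty attains this rate for every attribute matrix, with no extra logarithmic factor and without knowing the smoothness or sparsity. The upper and lower bounds extend to sparse networks, general scalings, and growing numbers of relevant attributes and nonlinear components. We also show that exact solutions of the original $L_1$-penalized program have error of order exactly $n^{-1/2}$ whenever the attribute matrix has rank $n$.

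## 1 Introduction

Citation, trade and communication data record how often each individual directs an interaction to each other individual. Individuals differ in how many interactions they send and attract, and a long list of attributes is often available to explain these differences. A statistical theory for such data should say how much accuracy the attributes add.

Xing and Yu (2026) model the count from node $i$ to node $j$ as Poisson with log-mean $[\alpha_0(\mathbf x_i)+\beta_0(\mathbf x_j)]/Z$, where $Z$ is a scaling constant. Their method, NetworkNet, fits $\eta_0=(\alpha_0,\beta_0)$ by two ReLU networks with the skip layers and hierarchy constraint of LassoNet (Lemhadri et al., 2021). For $p=O(n^3\log^3n)$ and a network size chosen from the smoothness, their Theorem 1 bounds the root mean squared error at the nodes by
$$O_p\big(n^{-\tilde\gamma/(2\tilde\gamma+\tilde s)}\log^2n\big).\tag{1}$$
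This is the regression rate for $n$ observations. The data, however, consist of $n(n-1)$ independent counts, attached to only $n$ attribute vectors. This leads to the question studied here:

*What is the best possible accuracy for nodal heterogeneity, and when do nodal attributes improve it?*

On the side of statistical network models, degree-based models give each node free parameters. In dense networks these are estimated at rate $n^{-1/2}$, up to a logarithm in the maximum norm (Chatterjee et al., 2011; Yan et al., 2016; see Feng et al., 2026, for sparse networks). That is already faster than (1), so (1) does not show that attributes help. In dyadic regression, unobserved node effects make $n$ the effective sample size (Graham et al., 2021), but the present model has no such effects. Closest to our setting is the neural ranking model of Luo et al. (2026), where covariates are drawn afresh for every comparison. Up to logarithms, their bound is the *sum* of a node-parameter term and a nonparametric term in the number of comparisons. With fixed nodal attributes we obtain a *minimum* of two such terms.

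On the side of deep learning, Schmidt-Hieber (2020) and Kohler and Langer (2021) obtain near-optimal regression rates for compositional functions. Baraud and Birgé (2014) and Chen (2022) treat them by model selection, the latter in exponential families. These results make a nonparametric term in the number of edges natural. Ou and Bölcskei (2024) and Nagler (2026) remove the logarithmic factors in ReLU regression over Lipschitz and Hölder balls. Growing sums of components are studied by Raskutti et al. (2012), Yang and Tokdar (2015) and Bhattacharya et al. (2024), under conditions on the design or on the overlap or centering of the components. To our knowledge, the minimax rate in the NetworkNet model has not been determined.

This paper makes three contributions. First, we determine that rate and attain it adaptively. At $Z=1$, with $\tilde\gamma=2$, $\tilde s=1$ and $p$ polynomial in $n$, the bound improves from $n^{-2/5}\log^2n$ to the optimal $n^{-4/5}$. Second, we allow a sparse linear term plus a growing number of compositional components. The upper bound needs no condition on their overlap or on the attribute matrix. Third, we analyze the original $L_1$ program and show why a change of penalty is needed.

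Section 2 presents the estimator and the results, and Section 3 discusses their scope. All proofs are in the Supplementary Materials below.

## 2 Methods

We fix notation, describe the model and the estimator, and then state the theory.

### 2.1 Notation

There are $n\ge3$ nodes. Their attributes $\mathbf x_i\in[-1,1]^p$ form the rows of $\mathbf X$, which is fixed unless stated otherwise. Write $f(\mathbf X)=(f(\mathbf x_i))_{i\le n}$ and $\|f\|_{n,2}^2=n^{-1}\sum_if(\mathbf x_i)^2$. For $\eta=(\alpha,\beta)$, put $\|\eta\|_{n,2}^2=\|\alpha\|_{n,2}^2+\|\beta\|_{n,2}^2$.

A pair is *balanced* if $\sum_i\alpha(\mathbf x_i)=\sum_i\beta(\mathbf x_i)$, which is the identifiability condition of Xing and Yu. A function or pair is *bounded by $B$* if its values at the nodes lie in $[-B,B]$.

Let $\Phi(r)=r\log(ep/r)$ and $\Phi(0)=0$. On $\{0,\dots,p\}$ this function is increasing, with $\Phi(r)\ge r$ and $\binom pr\le e^{\Phi(r)}$. Positive constants $c,C$ may change from line to line. They never depend on $n,p,\mathbf X$ or on the quantities $\rho,Z,K,r,t$ below.

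### 2.2 A Complexity-Penalized NetworkNet

For $i\ne j$ we observe independent counts
$$A_{ij}\sim\mathrm{Poisson}(\lambda_{ij}),\qquad \lambda_{ij}=\rho\exp\{[\alpha_0(\mathbf x_i)+\beta_0(\mathbf x_j)]/Z\}.$$
The density $\rho>0$ and the scaling $Z\ge1$ are known and may depend on $n$. The model of Xing and Yu has $\rho=1$, and their algorithm is written with $Z=1$. The effective sample size is
$$N=n^2\rho/Z^2 .$$
Up to a constant, the negative log-likelihood of $\eta=(f,g)$ is
$$\mathcal L(\eta)=\sum_{i\ne j}\Big\{\rho\, e^{[f(\mathbf x_i)+g(\mathbf x_j)]/Z}-A_{ij}[f(\mathbf x_i)+g(\mathbf x_j)]/Z\Big\}.$$

Fix $M>0$. The NetworkNet class $\mathcal H$ consists of the functions
$$f(\mathbf x)=\boldsymbol\theta'\mathbf x+h(\mathbf x),\qquad \|\mathbf W^{(1)}_j\|_\infty\le M|\theta_j|\quad(j\le p),\tag{2}$$
where $h$ is a ReLU network with biases and an affine output, and $\mathbf W_j^{(1)}$ collects the first-layer weights of attribute $j$. Depth, widths and weight magnitudes are otherwise unrestricted. If $h$ has $L\ge1$ hidden layers and $P$ nonzero weights and biases, define
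$$D(f)=\min\big\{n,\ \Phi(\|\boldsymbol\theta\|_0)+L(P+1)\log n\big\},\qquad D(\eta)=D(f)+D(g).$$
The cap reflects that no function can use more than $n$ degrees of freedom on $n$ nodes.

Fix $B\ge1$, and call a pair in $\mathcal H^2$ *admissible* if it is balanced and bounded by $5B$. For a tuning constant $\tau$, our estimator $\hat\eta$ is any admissible pair with
$$\mathcal L(\hat\eta)+\tau D(\hat\eta)\le\inf_{\eta\ \rm admissible}\{\mathcal L(\eta)+\tau D(\eta)\}+1 .\tag{3}$$
This is penalized model selection in the sense of Barron et al. (1999).

### 2.3 Theoretical Results

We use the compositional class of Schmidt-Hieber (2020) and Xing and Yu (2026), with all domains rescaled to cubes.

**Definition 1 (Compositional functions).** Fix $Q\ge2$. A function on a cube is *$\gamma$-smooth* if its partial derivatives of order at most $m=\lceil\gamma\rceil-1$ are bounded by $Q$, and those of order $m$ are $(\gamma-m)$-Hölder with constant $Q$. The class $\mathcal F$ consists of the compositions $e_J\circ\cdots\circ e_1$, where $e_l:[-1,1]^{k_l}\to[-1,1]^{k_{l+1}}$, $k_1=p$, $k_{J+1}=1$, and each component of $e_l$ is a $\gamma_l$-smooth function of at most $s_l$ coordinates. All parameters except $p$ are fixed. We write $\mathcal G(\mathcal F)$ for the set of balanced pairs in $\mathcal F^2$.

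Let $\tilde\gamma_l=\gamma_l\prod_{j>l}(\gamma_j\wedge1)$, let $\tilde l$ minimize $\tilde\gamma_l/s_l$, and put
$$\tilde\gamma=\tilde\gamma_{\tilde l},\qquad\tilde s=s_{\tilde l},\qquad \nu=\frac{\tilde\gamma}{\tilde s},\qquad a=\frac1{2\nu+1}=\frac{\tilde s}{2\tilde\gamma+\tilde s}.$$
A member of $\mathcal F$ involves at most $k_2s_1$ attributes. To let the number of relevant attributes grow, we enlarge the class.

**Definition 2 (Sparse sums).** For integers $K\ge1$ and $1\le r\le p$, let $\mathcal G_{K,r}$ be the set of balanced pairs each of whose members has the form
$$\boldsymbol\theta'\mathbf x+b+f_1(\mathbf x)+\dots+f_K(\mathbf x),\qquad b\in\mathbb R,\quad f_k\in\mathcal F .$$
Here all terms depend only on a common set of at most $r$ attributes, and $\boldsymbol\theta'\mathbf x$ and $b+\sum_kf_k$ are each bounded by $B$.

The rate is $\psi_{K,r}$, where
$$\psi_{K,r}^2=\frac1N\min\Big\{n,\ K^{\max(1,2a)}N^{a}+r\log\frac{ep}r\Big\}.\tag{4}$$

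**Assumption 1 (Information).** $N\ge n^\kappa$ for a fixed $\kappa>0$.

At $Z=1$, this includes networks of bounded average degree.

**Theorem 1.** *There is a constant $\tau_0$, depending only on $B$, such that the following holds for each fixed $\tau\ge\tau_0$. Under Assumption 1, for every $\mathbf X$, every $\eta_0\in\mathcal G_{K,r}$ and every $t>0$, with probability at least $1-e^{-t}$,*
$$\|\hat\eta-\eta_0\|_{n,2}^2\le C\big(\psi_{K,r}^2+t/N\big).$$
*In the boundary case $a=1/2$, the term $KN^a$ in (4) is to be multiplied by $\log(eK)$. For $\eta_0\in\mathcal G(\mathcal F)$, the bound holds with $\psi_{1,1}$ for every $a$.*

The estimator does not use $K$, $r$ or the parameters of $\mathcal F$, and there is no restriction on $p$. The next assumption is needed only for the lower bound.

**Assumption 2 (Design and richness).** The entries of $\mathbf X$ are independent and uniform on $[-1,1]$, and $\tilde s\le\min(k_1,\dots,k_{\tilde l})$.

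This is the simulation design of Xing and Yu. The second condition, as in Schmidt-Hieber (2020), lets $\tilde s$ attributes reach the hardest layer.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $K\tilde s\le r$, $\psi_{K,r}^2\log n\le1$ and $n\ge C$. With probability at least $1-C/n$ over $\mathbf X$,*
$$\inf_{\bar\eta}\ \sup_{\eta_0\in\mathcal G_{K,r}}\mathbb P_{\eta_0}\big(\|\bar\eta-\eta_0\|_{n,2}\ge c\,\psi_{K,r}\mid\mathbf X\big)\ge\tfrac12,$$
*where the infimum is over all estimators. The same conclusion holds for $\mathcal G(\mathcal F)$ and $\psi_{1,1}$, provided that $\psi_{1,1}^2\log n\le1$.*

The condition $\psi_{K,r}^2\log n\le1$ is automatic if $N\ge n\log n$. Substituting $N=n^2$ gives two regimes.

**Corollary 1.** *Let $\rho=Z=1$ and $K\tilde s\le r$, and let Assumption 2 hold.*

*(a) If $2\tilde\gamma>\tilde s$, the minimax rate on $\mathcal G_{K,r}$ is*
$$\min\Big\{n^{-1/2},\ \sqrt K\,n^{-2\tilde\gamma/(2\tilde\gamma+\tilde s)}+\sqrt{r\log(ep/r)}\,/\,n\Big\}.$$
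*On $\mathcal G(\mathcal F)$ it is the same expression with $K=r=1$.*

*(b) If $2\tilde\gamma\le\tilde s$, the minimax rate on both classes is $n^{-1/2}$.*

*In both regimes $\hat\eta$ attains the rate.*

**Remark 1.** On $\mathcal G(\mathcal F)$ with $p$ polynomial in $n$, the rate is $\min\{(n/N)^{1/2},N^{-\tilde\gamma/(2\tilde\gamma+\tilde s)}\}$. It is polynomially faster than (1) whenever $N\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$, and it equals (1) without the logarithms when $N\asymp n$. The term $(n/N)^{1/2}$ is the rate for free node parameters. At $Z=1$, attributes therefore improve the order of the error exactly when the average degree satisfies $n\rho=o(n^{2\tilde\gamma/\tilde s})$.

Theorem 1 rests on an inequality that holds for all architectures at once and needs no smoothness.

**Theorem 3.** *Let $\eta_0$ be any balanced pair bounded by $2B$. There are constants $c,C,\tau_0$, depending only on $B$, such that with probability at least $1-e^{-t}$ every admissible $\eta$ satisfies*
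$$cN\|\eta-\eta_0\|_{n,2}^2-\tau_0\{D(\eta)+t\}\le\mathcal L(\eta)-\mathcal L(\eta_0)\le CN\|\eta-\eta_0\|_{n,2}^2+\tau_0\{D(\eta)+t\}.\tag{5}$$
*On this event, for $\tau\ge\tau_0$ and a constant $C'$ depending only on $B$ and $\tau$,*
$$\|\hat\eta-\eta_0\|_{n,2}^2\le C'\inf_{\eta\ \rm admissible}\Big\{\|\eta-\eta_0\|_{n,2}^2+\frac{D(\eta)+t}N\Big\}.\tag{6}$$

Because (5) is uniform, (6) remains true when the infima in (3) and (6) run over any data-dependent list of admissible fits, such as fits produced by gradient descent.

Finally, consider the original program. Fix an architecture and $\lambda_1,\lambda_2\ge0$. Let $\check\eta$ minimize
$$\mathcal L(\eta)+\lambda_1\|\boldsymbol\theta_\alpha\|_1+\lambda_2\|\boldsymbol\theta_\beta\|_1,$$
to within 1, over the balanced pairs in $\mathcal H^2$ with that architecture. No bound is imposed on the fitted values.

**Theorem 4.** *Let $\rho=1$, $\eta_0\in\mathcal G(\mathcal F)$ and $n\ge C$. The following hold with probability at least $1-C/n$, with constants independent of $\lambda_1,\lambda_2,M$ and the architecture.*

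*(a) Suppose that the depth is at least $C$ and all hidden widths are at least $CW$, for an integer $W\ge2$ with $W^2\log W\ge(n/Z^2)^{1/(2\nu)}$. Then $\|\check\eta-\eta_0\|_{n,2}\le CZ/\sqrt n$.*

*(b) If $\mathbf X$ has rank $n$, then for every architecture,*
$$cZ/\sqrt n\le\|\check\eta-\eta_0\|_{n,2}\le CZ/\sqrt n.$$

At $Z=1$, part (a) improves (1) for the original program with a larger network. Part (b) shows that, for $p\ge n$ and generic attributes, its exact solutions gain no order of accuracy from the attributes. Xing and Yu also invoke a supplementary assumption that is not stated in their main text. Theorem 4 concerns the program as displayed in that text.

## 3 Conclusion and Discussion

The accuracy of nodal heterogeneity estimation is governed by the smaller of two costs: estimating one parameter per node, or estimating a sparse function of the attributes from all the edges. A single penalized NetworkNet attains the smaller cost, and no estimator improves on it by more than a constant factor.

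One gap remains for the enlarged class. When $2\tilde\gamma=\tilde s$ and $K\to\infty$, our bounds on the squared error can differ by a factor $\log K$. This does not occur on $\mathcal G(\mathcal F)$ or when $N\ge n^2$. Like (1), our rates concern the observed nodes and global optimization. We do not address prediction at new attribute values, which is the subject of Theorem 2 of Xing and Yu, or the efficient computation of (3).

## Supplementary Materials

### S1 Proof of Theorem 3

We use Warren's (1968) bound in the form of Goldberg and Jerrum (1995): $m\ge q$ real polynomials of degree at most $k\geq1$ in $q$ variables take at most $(8ekm/q)^q$ sign vectors in $\{-1,0,1\}^m$. In particular, the number is at most $(8ekm)^q$ for all $m,q\ge1$.

The layerwise counting below follows Bartlett et al. (1998). See Zhang and Kileel (2023) for related covering bounds for polynomial images. We project out the skip layer so that it costs only $\Phi(r)$.

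**Lemma 1.** *Let $\mathbf z\in\mathbb R^n$, $\omega>0$ and $\|\mathbf v\|_*=\max\{\|\mathbf v\|_\infty,\omega\|\mathbf v\|_2\}$. For each integer $d\in[\log n,n]$, the unit ball $\mathbb B$ of this norm contains a symmetric set $\mathcal N$ of at most $e^{C_0d}$ points, with $C_0$ universal, such that*
$$|\mathbf y'\mathbf v|\le8\|\mathbf v\|_*\max_{\mathbf q\in\mathcal N}\mathbf y'\mathbf q$$
*for all $\mathbf y\in\mathbb R^n$ and all $\mathbf v=f(\mathbf X)-\mathbf z$ with $f\in\mathcal H$ and $D(f)\le d$.*

*Proof.* The statement is unchanged when the norm is multiplied by a constant, so we may assume $\omega\le1$. Then $\|\cdot\|_\infty\le\|\cdot\|_*\le\|\cdot\|_1$.

For a subspace $U$, the ball $U\cap\mathbb B$ has a $\frac12$-net of at most $5^{\dim U}$ points. The supremum of a linear form over that ball is at most twice its maximum over the net. Taking $U=\mathbb R^n$ settles the case $d=n$.

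Now let $d<n$ and $D(f)\le d$. Write $S$ for the support of $\boldsymbol\theta$ and $r=|S|$. Then
$$\Phi(r)+L(P+1)\log n\le d,$$
so $r$, $L$ and $P+1$ are less than $n$. By (2), $h$ reads only attributes in $S$.

A hidden unit with no nonzero incoming weight or bias can be deleted. After deleting such units and padding with zero units, each hidden layer has $P+1$ units, and there are at most $n^3$ parameter positions. Specify $(r,L,P)$, the set $S$, and $P$ positions containing the nonzero parameters. There are at most $n^3$ triples, and each allows at most $e^{\Phi(r)}n^{3P}$ further choices. The total is at most $e^{Cd}$.

Fix one choice, and let $\mathbf w\in\mathbb R^P$ be the free parameters of $h$. Once the activation signs in the layers before layer $l$ are fixed at all nodes, the pre-activations of layer $l$ at the nodes are at most $n^2$ fixed polynomials in $\mathbf w$ of degree at most $l$. Applying Warren's bound layer by layer gives at most $(8en^3)^{L(P+1)}\le e^{Cd}$ activation patterns. On each pattern, $h(\mathbf X)=\pi(\mathbf w)$ for a polynomial map $\pi$ of degree at most $L+1$.

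Hence every nonzero $\mathbf v$ in the statement, divided by $\|\mathbf v\|_*$, lies in one of at most $e^{Cd}$ sets
$$T=\mathbb B\cap\{\mathbf u+w_0(\pi(\mathbf w)-\mathbf z):\ \mathbf u\in U,\ (w_0,\mathbf w)\in\mathbb R^{P+1}\},$$
where $U$ is the span of the columns of $\mathbf X$ indexed by $S$. Note that $\dim U\le d$.

Let $\Pi$ be the orthogonal projection onto $U^\perp$. For $\mathbf v\in T$, the coordinates of $\Pi\mathbf v$ lie in $[-\sqrt n,\sqrt n]$, and they are polynomials in $(w_0,\mathbf w)$ of degree at most $L+2$. Compare each coordinate with the thresholds $j/n$, $|j|\le n^2$. These are at most $3n^3$ polynomial comparisons, so they split $T$ into at most $e^{Cd}$ classes. Two points $\mathbf v,\mathbf v^*$ in the same class satisfy $\|\Pi(\mathbf v-\mathbf v^*)\|_1\le1$. Therefore
$$\mathbf v=\mathbf v^*+\Pi(\mathbf v-\mathbf v^*)+\mathbf u,\qquad \mathbf u\in U,\quad\|\mathbf u\|_*\le3 .$$

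Let $\mathcal N$ consist of one representative of each class of each $T$, the $n$ coordinate vectors, a $\frac12$-net of each $U\cap\mathbb B$, and the negatives of all these points. Then $|\mathcal N|\le e^{C_0d}$. The inner products of $\mathbf y$ with the three terms above are at most $1$, $1$ and $6$ times $\max_{\mathcal N}\mathbf y'\mathbf q$ in absolute value. ∎

*Proof of Theorem 3.* For $\eta=(f,g)$, put
$$\mathbf u=(f-\alpha_0)(\mathbf X)/Z,\qquad\mathbf v=(g-\beta_0)(\mathbf X)/Z.$$
Then $N\|\eta-\eta_0\|_{n,2}^2=n\rho(\|\mathbf u\|_2^2+\|\mathbf v\|_2^2)$. Let $\xi_i=\sum_{j\ne i}(A_{ij}-\lambda_{ij})$ and $\zeta_j=\sum_{i\ne j}(A_{ij}-\lambda_{ij})$ be the centered degrees. Direct expansion gives
$$\mathcal L(\eta)-\mathcal L(\eta_0)=\mathrm{KL}(\eta_0,\eta)-\boldsymbol\xi'\mathbf u-\boldsymbol\zeta'\mathbf v,\tag{7}$$
where the Kullback–Leibler divergence is
$$\mathrm{KL}(\eta_0,\eta)=\sum_{i\ne j}\lambda_{ij}(e^{u_i+v_j}-1-u_i-v_j).$$

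We have the identity
$$\sum_{i\ne j}(u_i+v_j)^2=n\|\mathbf u\|_2^2+n\|\mathbf v\|_2^2+2\Big(\sum_iu_i\Big)\Big(\sum_jv_j\Big)-\|\mathbf u+\mathbf v\|_2^2 .$$
For balanced pairs $\sum u_i=\sum v_j$, so this lies between $n-2$ and $2n$ times $\|\mathbf u\|_2^2+\|\mathbf v\|_2^2$. Since $Z\ge1$, any two balanced pairs bounded by $5B$ therefore satisfy
$$c_1N\|\eta-\eta_0\|_{n,2}^2\le\mathrm{KL}(\eta_0,\eta)\le C_1N\|\eta-\eta_0\|_{n,2}^2,\tag{8}$$
with constants depending only on $B$.

Let $\mu\le Cn\rho$ be the largest expected in- or out-degree. For each integer $d\in[\log n,n]$, apply Lemma 1 with $\mathbf z=\alpha_0(\mathbf X)$ and $\omega^2=\mu/(d+t)$. The $\xi_i$ are independent centered Poisson variables, and $e^y-1-y\le y^2$ for $|y|\le1$. So for $\mathbf q\in\mathcal N$,
$$\mathbb Ee^{\boldsymbol\xi'\mathbf q}\le e^{\mu\|\mathbf q\|_2^2}\le e^{d+t}.$$
By a union bound, $\max_{\mathcal N}\boldsymbol\xi'\mathbf q\le(C_0+3)d+2t$ except with probability $e^{-2d-t}$. The same argument applies to $\boldsymbol\zeta$ and $\beta_0$. Summed over $d$, the failure probabilities total less than $e^{-t}$.

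On the remaining event, take $d=\lceil D(f)\rceil\le2D(f)$. Every admissible pair has $\|\mathbf u\|_\infty\le7B$, and therefore
$$|\boldsymbol\xi'\mathbf u|\le C\Big\{(d+t)\|\mathbf u\|_\infty+\sqrt{\mu(d+t)}\,\|\mathbf u\|_2\Big\}\le\tfrac{c_1}2n\rho\|\mathbf u\|_2^2+C\{D(f)+t\}.$$
The analogous bound holds for $\boldsymbol\zeta'\mathbf v$. Together with (7) and (8), this proves (5).

For $\tau\ge\tau_0$ and any admissible $\eta$, the left inequality in (5) and the definition (3) give
$$cN\|\hat\eta-\eta_0\|_{n,2}^2\le\mathcal L(\eta)-\mathcal L(\eta_0)+\tau D(\eta)+1+\tau_0t .$$
The right inequality in (5) and $D(\eta)\ge1$ now yield (6). ∎

### S2 Approximation on a Finite Set

Approximation rates in terms of $W^2\log W$ are due to Shen et al. (2022) for smoothness at most one; see Nagler (2026) for general Hölder balls. We need only a finite-set version with unrestricted weights, which has a short direct proof. It reuses a small dictionary of local shapes, in the spirit of Lupanov (1958).

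We use the bound of Kolmogorov and Tikhomirov (1959): a ball of $\gamma$-smooth functions on $[0,1]^s$ contains an $\epsilon$-net in the supremum norm of log-cardinality at most $C\epsilon^{-s/\gamma}$.

**Lemma 2.** *There are constants $L_0,C$ such that, for every $f\in\mathcal F$, finite $E\subset[-1,1]^p$ and integer $W\ge2$, some ReLU network $h$ with $L_0$ hidden layers, width at most $CW$ and at most $CW^2$ nonzero parameters satisfies*
$$\max_E|f-h|\le C(W^2\log W)^{-\nu}.$$

*Proof.* Call a map *realizable* if on each finite set of inputs it coincides with a network of bounded depth and width $O(W)$. Boundedly many realizable maps can be composed or run in parallel, since $y=y_+-(-y)_+$.

*Digits.* On a finite set, $\mathbf 1\{y\ge b\}=[(y-b+\epsilon)_+-(y-b)_+]/\epsilon$ for small $\epsilon$. For fixed $q$, the leading base-$W$ digit of $y\in[0,W^q)$ is a sum of $W-1$ such indicators. By subtracting and repeating, we see that $\lfloor y\rfloor$, its digits, and the indicators of their values are realizable.

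*Tables.* Any real function $T$ on $\{0,\dots,W-1\}^2$ is realizable. Indeed, with $R=\max|T|$,
$$T(i,j)=\sum_{l=0}^{W-1}\Big(\sum_{k=0}^{W-1}\{T(k,l)+R\}\mathbf 1\{i=k\}-2R\,\mathbf 1\{j\ne l\}\Big)_+-R .$$
By digit extraction, so is any function on $\{0,\dots,W^2-1\}$.

*Products.* For $y,z\in[0,1]$, the number $W^{-2q}\lfloor W^qy\rfloor\lfloor W^qz\rfloor$ lies in $[0,1]$ and is within $2W^{-q}$ of $yz$. It is a linear combination of boundedly many products of digits, each of which is a table. By rescaling and iterating, products of boundedly many bounded inputs are realizable to accuracy $O(W^{-q})$.

*One smooth function.* Let $e$ be $\gamma$-smooth in $s$ variables, with its domain rescaled to $[0,1]^s$. Put $G=\lfloor W^{2/s}\rfloor$. Given $\mathbf x$, compute the cell index $\mathbf j=\min(\lfloor G\mathbf x\rfloor,G-1)$ coordinatewise, and the local coordinate $\mathbf y=G\mathbf x-\mathbf j\in[0,1]^s$. A linear map encodes $\mathbf j$ as an integer below $G^s\le W^2$. Write
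$$e(\mathbf x)=T_{\mathbf j}(\mathbf y)+G^{-\gamma}R_{\mathbf j}(\mathbf y),$$
where $T_{\mathbf j}$ is the Taylor polynomial of degree $\lceil\gamma\rceil-1$ at $\mathbf j/G$. Its coefficients are bounded and can be read from tables. So it is realizable to accuracy $O(W^{-q})$, and we take $q>2\gamma/s$.

The derivatives of $R_{\mathbf j}$ up to that degree vanish at $\mathbf 0$, and the highest ones have a bounded Hölder constant. Thus all $R_{\mathbf j}$ lie in one fixed Hölder ball. This ball contains an $\epsilon$-net of at most $W$ functions, with $\epsilon=C(\log W)^{-\gamma/s}$. One table maps $\mathbf j$ to the label of a net element within $\epsilon$ of $R_{\mathbf j}$.

Round $\mathbf y$ to a regular grid of $\lfloor W^{1/s}\rfloor^s\le W$ points. This changes the value of any net element by $O(W^{-(\gamma\wedge1)/s})=O(\epsilon)$. A second table, indexed by the label and the grid point, returns that value. The total error is
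$$O(W^{-q}+G^{-\gamma}\epsilon)=O\big((W^2\log W)^{-\gamma/s}\big).$$

*Composition.* Approximate each component of each $e_l$ in this way, and clip it to $[-1,1]$. Only finitely many inputs reach each layer. The components of $e_l$ are $(\gamma_l\wedge1)$-Hölder, so the errors after $l$ layers satisfy $\delta_0=0$ and
$$\delta_l\le C\delta_{l-1}^{\gamma_l\wedge1}+C(W^2\log W)^{-\gamma_l/s_l}.$$
Hence $\delta_J\le C\sum_l(W^2\log W)^{-\tilde\gamma_l/s_l}\le C(W^2\log W)^{-\nu}$. The network reads at most $k_2s_1$ attributes, so it has $O(W^2)$ nonzero parameters. Identity layers bring it to a common depth $L_0$. ∎

### S3 Proof of Theorem 1

Let $\Lambda=K^{\max(1,2a)}N^a$, multiplied by $\log(eK)$ if $a=1/2$. By (6), it suffices to prove that
$$\inf_{\eta\ \rm admissible}\{N\|\eta-\eta_0\|_{n,2}^2+D(\eta)\}\le C\min\{n,\Lambda+\Phi(r)\}.\tag{9}$$
Write $\alpha_0=\boldsymbol\theta'\mathbf x+b+\sum_kf_k$, with attribute set $S$.

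Approximating the $f_k$ separately could multiply the squared error by $K^2$. To avoid this, we combine Maurey's sampling argument (Pisier, 1981) with a randomized telescoping sum of the kind used by Rhee and Glynn (2015).

*Step 1: approximations at all scales.* For $j\ge0$, let $m_j=2^jN^a$, and let $W_j\ge2$ be the least integer with $W_j^2\log W_j\ge m_j$. Minimality gives $W_j^2\log W_j\le Cm_j$. Also $W_j^3\ge m_j\ge n^{\kappa a}$, so $W_j^2\log n\le Cm_j$.

Apply Lemma 2 to the points $\mathbf x_i$ with their coordinates outside $S$ set to zero, and delete the input weights outside $S$. This gives networks $h_{kj}$ of depth $L_0$ that read only $S$ and satisfy
$$\|h_{kj}-f_k\|_{n,2}\le Cm_j^{-\nu},\qquad P(h_{kj})\log n\le Cm_j .$$

*Step 2: random thinning.* Let $j_*\ge0$ be the least integer with $2^{j_*}\ge K^{2a}$. Let $I_{kj}$ be independent Bernoulli variables with means $\pi_j=2^{-j(\nu+1/2)}$. Placing networks in parallel, form
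$$h=\sum_{k=1}^K\Big\{h_{k0}+\sum_{j=1}^{j_*}\frac{I_{kj}}{\pi_j}(h_{kj}-h_{k,j-1})\Big\},$$
where terms with $I_{kj}=0$ are omitted. Then $\mathbb Eh=\sum_kh_{kj_*}$. Since $1-2\nu a=a$, the bias satisfies
$$N\Big\|\mathbb Eh-\sum_kf_k\Big\|_{n,2}^2\le CNK^2m_{j_*}^{-2\nu}\le CK^{2a}N^a\le C\Lambda .$$

Next, $Nm_j^{-2\nu}/\pi_j=\pi_jm_j=N^a2^{j(1/2-\nu)}$. By independence,
$$N\,\mathbb E\|h-\mathbb Eh\|_{n,2}^2+\mathbb EP(h)\log n\le CKN^a\sum_{j=0}^{j_*}2^{j(1/2-\nu)}.$$
The last sum is $O(1)$ if $\nu>1/2$ and $O(\log(eK))$ if $\nu=1/2$. If $\nu<1/2$, it is $O(K^{2a(1/2-\nu)})=O(K^{2a-1})$. The right side is thus at most $C\Lambda$ in every case. Since $\log n\le CN^a$, some realization of $h$ satisfies
$$N\Big\|h-\sum_kf_k\Big\|_{n,2}^2+\{P(h)+1\}\log n\le C\Lambda .\tag{10}$$

*Step 3: admissibility.* Clip $b+h$ to $[-B,B]$, and call the result $\bar h$. This adds one layer, leaves at most $2P(h)+C$ nonzero parameters, and does not increase the error at any node.

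Let $\boldsymbol\theta_\epsilon$ be $\boldsymbol\theta$ with its zero entries in $S$ replaced by $\epsilon>0$, and put $f=\boldsymbol\theta_\epsilon'\mathbf x+\bar h$. Multiply the first-layer weights and biases of $\bar h$ by a small positive number, and divide the next layer's weights by it. The function is unchanged and (2) now holds. Construct $g$ from $\beta_0$ in the same way.

Finally, add opposite constants to $f$ and $g$ to balance the pair. This orthogonally projects the vector of nodal values onto a hyperplane containing the truth, so the error does not increase. Before the shift, both the values and the errors are at most $2B+p\epsilon$ in absolute value, and so is the shift itself. For small $\epsilon$ the pair is therefore admissible.

Letting $\epsilon\to0$ and using (10) bounds the left side of (9) by $C\{\Lambda+\Phi(r)\}$. We may also apply Step 3 to $h=\sum_kh_{kj}$ and let $j\to\infty$. The error then tends to zero while $D(\eta)\le2n$. This proves (9).

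For the last assertion, $\mathcal G(\mathcal F)\subset\mathcal G_{1,r}$ with $r=\min(p,k_2s_1)$, and $\Phi(r)\le r\Phi(1)$. ∎

### S4 Proof of Theorem 2

Write $\psi=\psi_{K,r}$ and $d=N\psi^2$. Then $\min(n,n^{\kappa a})\le d\le n$.

We use the Gilbert–Varshamov bound in the following form. Over an alphabet of size $q\ge2$, there is a code of length $m$ with at least $q^{m/4}$ words and Hamming distances greater than $m/8$. This follows by greedy selection, since a ball of radius $m/8$ has at most $2^{0.55m}q^{m/8}\le q^{3m/4}$ words.

*Step 1: a population packing.* Let $\mathbf x$ be uniform on $[-1,1]^p$. We construct at least $e^{cd}$ functions $g_\sigma$ with three properties.

1. For all $0<\epsilon\le c$, the function $\epsilon\psi g_\sigma$ is either linear or a sum of $K$ members of $\mathcal F$, and it uses at most $r$ attributes in total.
2. $\mathbb Ee^{yg_\sigma(\mathbf x)}\le e^{y^2/2}$ for all real $y$.
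3. $\mathbb E\{g_\sigma(\mathbf x)-g_{\sigma'}(\mathbf x)\}^2\ge c$ whenever $\sigma\ne\sigma'$.

The building block is a signed version of the construction of Schmidt-Hieber (2020). Let $\varphi\not\equiv0$ be a smooth odd function with compact support in $(-1,1)^{\tilde s}$ and $|\varphi|\le1$. Split $[-1,1]^{\tilde s}$ into $m=G^{\tilde s}$ equal cubes with centers $\mathbf z_j$. Set
$$\varphi_j(\mathbf z)=\varphi(G(\mathbf z-\mathbf z_j)),\qquad\tilde\varphi_j=\mathrm{sgn}(\varphi_j)|\varphi_j|^\chi,\qquad\chi=\prod_{l>\tilde l}(\gamma_l\wedge1).$$
The $\tilde\varphi_j$ have disjoint supports, mean zero and second moment $c_\varphi/m$, for a constant $c_\varphi>0$. We claim that, as a function of any $\tilde s$ attributes,
$$\delta\sum_j\sigma_j\tilde\varphi_j\in\mathcal F\qquad\text{for }\sigma\in\{0,1\}^m\text{ and }0\le\delta\le cm^{-\nu}.\tag{11}$$

To see this, let the layers before $\tilde l$ pass on these attributes, as Assumption 2 permits. Let layer $\tilde l$ compute $\delta^{1/\chi}\sum_j\sigma_j\varphi_j$. This function is $\gamma_{\tilde l}$-smooth with values in $[-1,1]$, because $\delta^{1/\chi}\le c^{1/\chi}G^{-\gamma_{\tilde l}}$ and $c$ is small. Let each later layer apply $y\mapsto\mathrm{sgn}(y)|y|^{\gamma_l\wedge1}$, which is $\gamma_l$-smooth since $Q\ge2$. All unused components are zero. This proves (11).

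At least one of $KN^a$, $(K^2N)^a$ and $\Phi(r)$ is at least $d/2$.

*Case $KN^a\ge d/2$.* Let $K'=\min(K,\lceil d\rceil)$, so that $K'N^a\ge d/2$ and $K'\le2d$. Take the least $m=G^{\tilde s}$ with $mK'\ge d$. Then $m\le Cd/K'$. Choose disjoint blocks $S_1,\dots,S_{K'}$ of $\tilde s$ attributes. For $\sigma$ in a binary code of length $mK'$, put
$$g_\sigma(\mathbf x)=\frac1{\sqrt{K'}}\sum_{k\le K'}\sum_{j\le m}\sigma_{kj}\tilde\varphi_j(\mathbf x_{S_k}).$$
We have $\psi^2/K'=d/(K'N)\le C(d/K')^{1-1/a}\le Cm^{-2\nu}$. So (11) gives property 1, with the remaining components equal to zero. Independence of the blocks and Hoeffding's lemma give property 2. Orthogonality and the code distance give property 3.

*Case $(K^2N)^a\ge d/2$.* Take the least $m=G^{\tilde s}\ge d$. For $\sigma$ in a binary code of length $m$, put $g_\sigma=\sum_j\sigma_j\tilde\varphi_j$ on a single block. We have $\psi^2/K^2=d/(K^2N)\le Cd^{1-1/a}\le Cm^{-2\nu}$. By (11), $\epsilon\psi g_\sigma$ is a sum of $K$ identical members of $\mathcal F$. Properties 2 and 3 follow as before.

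*Case $\Phi(r)\ge d/2$.* Take $r$ disjoint blocks of $\lfloor p/r\rfloor$ attributes. A word $\sigma$ of length $r$ over an alphabet of size $2\lfloor p/r\rfloor$ selects one attribute and one sign in each block. Let $g_\sigma$ be $r^{-1/2}$ times the signed sum of the selected attributes. The code has log-cardinality at least $(r/4)\log(2\lfloor p/r\rfloor)\ge c\Phi(r)$. The coefficient vectors have norm one and mutual distances at least $1/2$, which gives all three properties.

*Step 2: passage to the nodes.* Fix $\sigma\ne\sigma'$ and let $Y=g_\sigma(\mathbf x)-g_{\sigma'}(\mathbf x)$. Properties 2 and 3 give $\mathbb EY^4\le C$ and $\mathbb EY^2\ge c$. By the Paley–Zygmund inequality, $\mathbb P(Y^2\ge c/2)$ is bounded away from zero. The binomial Chernoff bound then gives
$$\mathbb P\big(\|g_\sigma-g_{\sigma'}\|_{n,2}<c_2\big)\le e^{-c_3n}.$$
Retain $\lceil e^{c_4d}\rceil$ of the functions, for a small constant $c_4\le c_3/4$. Since $d\le n$, all retained pairs are $c_2$-separated except with probability $4e^{-c_3n/2}$.

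Call $\sigma$ *good* if $\|g_\sigma\|_{n,2}^2\le2$ and $\max_i|g_\sigma(\mathbf x_i)|\le2\sqrt{\log n}$. Property 2 implies $\mathbb Eg_\sigma^2\le1$, $\mathbb Eg_\sigma^4\le C$ and $\mathbb P(|g_\sigma|>2\sqrt{\log n})\le2n^{-2}$. So each $\sigma$ is good with probability at least $1-C/n$. By Markov's inequality, at least half of the retained words are good with probability at least $1-2C/n$.

*Step 3: testing.* Fix an $\mathbf X$ with both properties. For good $\sigma$, put $\eta_\sigma=(\epsilon\psi g_\sigma,\epsilon\psi g_\sigma)$. These pairs are balanced and bounded by $2\epsilon\psi\sqrt{\log n}\le2\epsilon$, so they belong to $\mathcal G_{K,r}$ for small $\epsilon$. They are $c_2\epsilon\psi$-separated. By (8), their pairwise divergences are at most $16C_1\epsilon^2d$.

By Fano's inequality, every rule for identifying $\sigma$ has maximal error probability at least
$$1-\frac{16C_1\epsilon^2d+\log2}{c_4d-\log2}.$$
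This exceeds $1/2$ for a small fixed $\epsilon$ and large $n$. An estimator with error below $c_2\epsilon\psi/2$ identifies $\sigma$, which proves the claim for $\mathcal G_{K,r}$.

For $\mathcal G(\mathcal F)$, take $K=r=1$ in the definition of $d$ and use only the last two cases, with no constraint on the number of attributes. The second case produces members of $\mathcal F$. So does the third, because $\pm\epsilon\psi x_j\in\mathcal F$. ∎

### S5 Proof of Theorem 4

We keep the notation of (7). Since $\rho=1$, all expected degrees are of order $n$. Thus $\mathbb E\xi_i^2\asymp n$ and $\mathbb E\xi_i^4\le Cn^2$, and Hölder's inequality gives $\mathbb E|\xi_i|\ge c\sqrt n$. By Chebyshev's inequality and Poisson tail bounds, with probability at least $1-C/n$,
$$\|\boldsymbol\xi\|_2+\|\boldsymbol\zeta\|_2\le Cn,\qquad\|\boldsymbol\xi\|_\infty+\|\boldsymbol\zeta\|_\infty\le n^{3/4},\qquad\|\boldsymbol\xi\|_1\ge cn^{3/2}.\tag{12}$$
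We work on this event.

*Step 1: the penalty can be made negligible.* Let $h_1,h_2$ be any ReLU networks with the given architecture. Opposite shifts of their output biases balance them without changing $\mathcal L$. Give both the skip vector $\epsilon\mathbf 1$, and rescale their first layers as in Section S3 so that (2) holds. This pair is feasible, and letting $\epsilon\to0$ shows that
$$\mathcal L(\check\eta)\le\mathcal L(h_1,h_2)+1 .\tag{13}$$

In case (a), Lemma 2 supplies networks with $\|\mathbf u\|_\infty,\|\mathbf v\|_\infty\le Cn^{-1/2}$. In case (b), every vector of nodal values is a linear function of the attributes. One unit per layer, kept active by a large bias, reproduces it exactly. In both cases, (7), (12) and (13) give
$$\mathcal L(\check\eta)-\mathcal L(\eta_0)\le Cn .\tag{14}$$

*Step 2: the upper bound.* Now let $\mathbf u,\mathbf v$ be the scaled errors of $\check\eta$, with common mean $\bar u$. The convex function $H(y)=\sqrt{1+y^2}-1$ satisfies $H(y)\asymp\min(y^2,|y|)$ and $e^y-1-y\ge cH(y)$. Put $T=\sum_i\{H(u_i)+H(v_i)\}$.

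The array $(u_i+v_j)_{i\ne j}$ has overall mean $2\bar u$. Its row and column means are
$$R_i=u_i+\frac{n\bar u-v_i}{n-1},\qquad R_i'=v_i+\frac{n\bar u-u_i}{n-1}.$$
As $n\ge3$, we get $|u_i|+|v_i|\le2(|R_i|+|R_i'|+3|\bar u|)$. Jensen's inequality then yields
$$T\le C\sum_i\{H(R_i)+H(R_i')+H(2\bar u)\}\le\frac Cn\sum_{i\ne j}H(u_i+v_j)\le\frac Cn\mathrm{KL}(\eta_0,\check\eta).$$

Split the coordinates of $\mathbf u$ and $\mathbf v$ according to whether they exceed one in absolute value. By (12),
$$|\boldsymbol\xi'\mathbf u+\boldsymbol\zeta'\mathbf v|\le Cn\sqrt T+Cn^{3/4}T .$$
Hence (7) and (14) imply $cnT-Cn\sqrt T-Cn^{3/4}T\le Cn$, so $T\le C$ for large $n$. Since $y^2=H(y)^2+2H(y)$,
$$\|\check\eta-\eta_0\|_{n,2}^2=\frac{Z^2}n(\|\mathbf u\|_2^2+\|\mathbf v\|_2^2)\le\frac{Z^2}n(T^2+2T)\le\frac{CZ^2}n .$$

*Step 3: the lower bound in case (b).* Apply (13) to networks with nodal values $\alpha_0(\mathbf x_i)+\epsilon Zn^{-1/2}\mathrm{sgn}(\xi_i)$ and $\beta_0(\mathbf x_i)$. By (7) and (12), for a small fixed $\epsilon$ and large $n$,
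$$\mathcal L(\check\eta)-\mathcal L(\eta_0)\le C\epsilon^2n-c\epsilon n+1\le-c'n .$$
The divergence in (7) is nonnegative, so the left side is at least $-Cn(\|\mathbf u\|_2^2+\|\mathbf v\|_2^2)^{1/2}$. Thus $\|\mathbf u\|_2^2+\|\mathbf v\|_2^2\ge c$, which gives $\|\check\eta-\eta_0\|_{n,2}\ge cZ/\sqrt n$. ∎
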